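# The Worst-Case KL Divergence of LoRA Fine-Tuning Is Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is often trained without a KL penalty, on the grounds that a low rank already limits policy drift. The existing guarantee for this effect concerns one layer trained by SGD. It is exponential in the layer dimensions and doubly exponential in the number of steps. We determine the worst-case order of the divergence in the same model. Let $r$ be the rank, $\tau$ the learning rate times the number of steps, $G$ a bound on the logit gradient, and $N$ the sum of the rank and the layer dimensions. If training starts at the pretrained policy and the steps are small enough, the KL divergence of the last iterate is at most of order

$$rG\,\min\{1,N\tau\}\,(e^{2G\tau}-1).$$

This is linear in the rank and bounded uniformly in the input width. We prove a matching lower bound for every rank and every $\tau$. We also give an upper bound, linear in the rank, for on-policy Group Relative Policy Optimization (GRPO).

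## 1 Introduction

Reinforcement learning fine-tuning of language models usually penalizes the Kullback–Leibler (KL) divergence from a reference policy. The penalty costs extra forward passes, so it is useful to know how far an unpenalized policy can move.

The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice*, cited below as [IKL], studies this question for a rank-$r$ adapter on a $d\times k$ layer (see also Rottman et al., 2026). After $t$ SGD steps of size $\eta$, its Theorem 1 gives

$$D_{\rm KL}\lesssim \mu e^{\mu}+\mathcal O(\eta^2),\qquad \mu=\eta\sqrt k\,Gt\,(1+\eta\sqrt k\,G)^t\,(2\sqrt r+\sqrt d+\sqrt k)^2 .$$

The remainder is not quantified, and the bound diverges with $k$ at any fixed $\tau=\eta t$. It also says little about the rank, since $\mu$ varies by at most a factor of four over $1\le r\le\min(d,k)$.

We make three contributions. Put $N=r+d+k$ and

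$$\Phi_\rho:=\rho\,G\min\{1,N\tau\}\,(e^{2G\tau}-1).\tag{1}$$

First, under an explicit step-size condition, we bound the divergence by a constant times $\Phi_N$ for the initialization of [IKL]. If the initialization preserves the pretrained policy, as standard LoRA does, the bound improves to $\Phi_r$ (Theorem 1). The outer exponential, the factor $\sqrt k$ in the growth rate and the Taylor remainder all disappear. Second, we show that $\Phi_r$ is attained up to a constant (Theorem 2), so the dependence on $r$, $d$, $k$ and $\tau$ is optimal. Third, we prove an upper bound for the GRPO update itself (Theorem 3).

## 2 Related Work

LoRA (Hu et al., 2022) replaces a frozen matrix $W_0\in\mathbb R^{d\times k}$ by $W_0+BA$, with trainable $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$. The pretrained policy is preserved by taking $B_0=0$, or by subtracting $B_0A_0$ from the frozen matrix (Meng et al., 2024). Kalajdzievski (2023) identified the $\sqrt r$ scale of the initial gradient, which is the origin of our factor $r$. Chen et al. (2026) study rank scaling at a fixed number of steps.

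Mu & Klabjan (2025), Wang et al. (2026) and Shou & Lei (2026) analyze the convergence of LoRA to stationary points. Shou & Lei also bound the factor norms along SGD, but these norms are already width-dependent under the initialization considered here. Liu et al. (2026) describe the spectrum of the adapter in a quadratic model. Zhang et al. (2026) bound a weight update in terms of a KL budget, which is the converse of our question. We know of no earlier matching bounds on the divergence itself.

Several of our tools are established. Weak convexity of a Lipschitz convex loss composed with a smooth map is standard (Davis & Drusvyatskiy, 2019); we keep the nonnegative term that this argument discards. Coupling SGD runs through common samples appears in Hardt et al. (2016) and Dieuleveut et al. (2020). Comparing a trajectory with its own time shift is classical for contraction semigroups (Brézis, 1973). Our lower bound compares training with dynamics driven by the initial gradient, as do Stöger & Soltanolkotabi (2021) and Zhang et al. (2025).

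## 3 Problem Setting

Write $\theta=(A,B)$ and $z_\theta(x)=(W_0+BA)x$. The policy is

$$\pi_\theta(o\mid x)=\exp\big(o^\top z_\theta(x)-\psi(z_\theta(x))\big).$$

Taking $o\in\{0,1\}^d$ gives the sigmoid model of [IKL], and taking $o$ among the basis vectors gives softmax. In both cases $0\preceq\nabla^2\psi\preceq I$. The cross-entropy loss is $f(\theta)=\psi(z_\theta(x))-y^\top z_\theta(x)$, and $F=\mathbb Ef$.

Training pairs $(x_i,y_i)$ are i.i.d., and the evaluation input $x_e$ is an independent copy of $x$. Throughout,

$$\mathbb E\,xx^\top\preceq I,\qquad \|x\|^2\le K\in\mathbb N,\qquad \|g\|\le G,\quad\text{where } g:=\nabla\psi(z_\theta(x))-y .$$

The last condition always holds with $G=\sqrt d$ for sigmoid and $G=\sqrt2$ for softmax. It is the Euclidean bound used in the proof in [IKL]. Unbounded sub-Gaussian inputs are treated after Theorem 1.

Table 1: Notation.

| Symbol | Meaning |
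|---|---|
| $\lVert\theta\rVert^2$ | $\lVert A\rVert_F^2+\lVert B\rVert_F^2$ |
| $\lVert\theta\rVert_{\rm op}^2$ | $\lVert A\rVert_2^2+\lVert B\rVert_2^2$, at most $\lVert\theta\rVert^2$ |
| $\tau$, $N$ | $\eta t$ and $r+d+k$ |
| $h_i$, $h$ | $e^{\eta Gi}-1$ and $h_t$ |
| $c$, $C$ | positive universal constants, varying between lines |

We control both directions of the divergence through

$$J(\theta',\theta):=\mathbb E_x\big[D_{\rm KL}(\pi_{\theta'}\|\pi_\theta)+D_{\rm KL}(\pi_{\theta}\|\pi_{\theta'})\big]=\mathbb E_x\big\langle\nabla\psi(z_{\theta'})-\nabla\psi(z_\theta),\,z_{\theta'}-z_\theta\big\rangle .$$

For sigmoid policies we use the full Bernoulli divergence, including the terms in $1-\pi_j$ that [IKL] omits. With $J_t:=J(\theta_t,\theta_0)$, our question is:

> *Over all data distributions and reference policies, how large can $J_t$ be at rank $r$?*

## 4 Theoretical Analysis of the KL Divergence along LoRA Trajectories

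For $M\in\mathbb R^{d\times k}$ let $\mathcal T_M\theta:=(B^\top M,\,MA^\top)$. Then $\nabla f(\theta)=\mathcal T_{gx^\top}\theta$, and SGD is $\theta_{i+1}=\theta_i-\eta\mathcal T_{g_ix_i^\top}\theta_i$. For any random vector $\xi$,

$$\|\mathcal T_M\theta\|\le\|M\|_F\|\theta\|_{\rm op},\qquad \|\mathbb E[\xi x^\top]\|_F^2\le\mathbb E\|\xi\|^2 .\tag{2}$$

The second inequality follows from $\mathbb E[\xi^\top Mx]\le(\mathbb E\|\xi\|^2)^{1/2}\|M\|_F$.

We first show that $J$ acts as a dissipation term for the factor dynamics.

**Proposition 1** (Divergence as Dissipation)**.** *Let $\mathcal B$ be a ball centered at $\theta_0$ on which $\|\theta\|_{\rm op}^2\le\Lambda$. For $\theta,\theta'\in\mathcal B$,*

$$\langle\nabla F(\theta')-\nabla F(\theta),\theta'-\theta\rangle\ge J(\theta',\theta)-G\|\theta'-\theta\|^2,\tag{3}$$

$$\mathbb E\|\nabla f(\theta')-\nabla f(\theta)\|^2\le2K\Lambda J(\theta',\theta)+2KG^2\|\theta'-\theta\|^2,\tag{4}$$

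$$|J(\theta',\theta_0)-J(\theta,\theta_0)|\le\Lambda\|\theta'-\theta\|\big(\|\theta'-\theta_0\|+\|\theta-\theta_0\|\big).\tag{5}$$

*Proof.* Let $U=B'-B$ and $V=A'-A$. Then $B'A'-BA=UA+BV+UV=UA'+B'V-UV$. Hence, for each sample,

$$\langle\nabla f(\theta')-\nabla f(\theta),\theta'-\theta\rangle=\langle g'-g,z'-z\rangle+(g+g')^\top UVx .$$

The first term has mean $J(\theta',\theta)$. The second has mean absolute value at most $2G\|UV\|_F\le G\|\theta'-\theta\|^2$. This proves (3).

For (4), write the gradient difference as $\mathcal T_{(g'-g)x^\top}\theta+\mathcal T_{g'x^\top}(\theta'-\theta)$. Apply (2) and $\|g'-g\|^2\le\langle g'-g,z'-z\rangle$, which follows from $0\preceq\nabla^2\psi\preceq I$.

In (5), the two integrands differ by at most $\|z'-z\|(\|z'-z_0\|+\|z-z_0\|)$, because $\nabla\psi$ is 1-Lipschitz. The map $\theta\mapsto BA$ is $\sqrt\Lambda$-Lipschitz on $\mathcal B$, so Cauchy–Schwarz finishes the proof. □

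**Proposition 2** (Drift and Noise)**.** *Let $u_0=0$ and $u_{i+1}^2\le(\gamma u_i+p)^2+w^2$, with all quantities nonnegative. Then*

$$u_n\le p\sum_{i<n}\gamma^i+w\Big(\sum_{i<n}\gamma^{2i}\Big)^{1/2}.\tag{6}$$

*In particular, suppose that $\eta^2G^2K(t+K)\le1$ and*

$$\gamma=1+\eta G+2\eta^2KG^2,\qquad p=\eta G\sqrt\rho,\qquad w^2=2Kp^2.\tag{7}$$

*Then $u_n\le15\sqrt{\rho(1+K/n)}\,h_n$ for $1\le n\le t+K$.*

*Proof.* Inequality (6) follows by induction from $(a+b)^2+w^2\le(a+\sqrt{b^2+w^2})^2$ for $a,b\ge0$. Under (7), $\gamma^i\le e^2e^{\eta Gi}$ for $i\le t+K$. The first term of (6) is therefore at most $e^2\sqrt\rho\,h_n$. The square of the second is at most

$$e^4\rho K\eta G\,(h_n^2+2h_n)\le e^4\rho h_n^2(1+2K/n),$$

since $K\eta G\le1$ and $\eta G\le h_n/n$. Thus $u_n^2\le4e^4\rho h_n^2(1+K/n)$, and $4e^4<15^2$. □

We can now treat an arbitrary initialization.

**Proposition 3** (Last-Iterate Divergence)**.** *Fix $W_0$, $\theta_0$ and $\delta\in(0,1)$. Let $\rho>0$ satisfy*

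$$\|\nabla F(\theta_0)\|^2\le G^2\rho,\qquad\mathbb E\|\nabla f(\theta_0)\|^2\le KG^2\rho.\tag{8}$$

*Put $\mathcal D=15\sqrt{\rho(1+K/t)}\,h$ and $\Lambda=(\|\theta_0\|_{\rm op}+\mathcal D/\sqrt\delta)^2$. Suppose that $4\eta K\Lambda\le1$ and $\eta^2G^2K(t+K)\le1$. Then there is an event $\mathcal E$ of probability at least $1-\delta$, determined by the training samples, such that*

$$\mathbb E[J_t\mathbf 1_{\mathcal E}]\le\Lambda\mathcal D^2.\tag{9}$$

*If $t\ge K$, then also*

$$\mathbb E[J_t\mathbf 1_{\mathcal E}]\le C\rho Gh\big(1+h+\eta K\Lambda^{3/2}\rho^{-1/2}\big).\tag{10}$$

*Proof.* Let $\mathcal B$ be the closed ball of radius $\mathcal D/\sqrt\delta$ about $\theta_0$, and take $\gamma,p,w$ from (7).

*One step.* For $\theta\in\mathcal B$ put $\theta^+=\theta-\eta\nabla f(\theta)$, $D=\|\theta-\theta_0\|$ and $J=J(\theta,\theta_0)$. By (3), (4) and (8),

$$-\langle\nabla F(\theta),\theta-\theta_0\rangle\le G\sqrt\rho\,D+GD^2-J,$$

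$$\mathbb E\|\nabla f(\theta)\|^2\le2KG^2\rho+4K\Lambda J+4KG^2D^2 .$$

Expanding the square and using $4\eta K\Lambda\le1$ gives

$$\mathbb E\|\theta^+-\theta_0\|^2+\eta J\le(2\gamma-1)D^2+2pD+w^2\le(\gamma D+p)^2+w^2.\tag{11}$$

If two points of $\mathcal B$ are updated with the same sample, (3) and (4) similarly give

$$\mathbb E\|\theta'^+-\theta^+\|^2\le\gamma^2\|\theta'-\theta\|^2.\tag{12}$$

*Localization.* Let $T$ be the first time SGD leaves $\mathcal B$. By (11) and Minkowski's inequality, the $L^2$ norms of $\theta_{i\wedge T}-\theta_0$ satisfy Proposition 2. The recursion holds trivially once the process has stopped. By Markov's inequality, $\mathcal E=\{T>t\}$ has probability at least $1-\delta$.

Let $\hat\theta_i$ be SGD with projection onto $\mathcal B$ after each step. On $\mathcal E$ it agrees with $\theta_i$ up to time $t$. Projection is nonexpansive, so (11) and (12) remain valid for it. Define

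$$u_i=\|\hat\theta_i-\theta_0\|_{L^2},\qquad\hat J_i=\mathbb EJ(\hat\theta_i,\theta_0).$$

It suffices to bound $\hat J_t$. Proposition 2 and (5) give $\hat J_t\le\Lambda u_t^2\le\Lambda\mathcal D^2$, which proves (9).

*Time shift.* Let $t\ge K$. Since $\eta GK\le1$, we have $h_K\le2\eta GK$ and $h_{t+K}\le4h$. Hence $u_K\le C\sqrt\rho\,\eta GK$, and $u_i\le C\sqrt\rho\,h$ for $t\le i\le t+K$.

Start a second projected chain at $\theta_0$ and drive it with samples $K,K+1,\dots$. After $t$ steps it has the law of $\hat\theta_t$. By (12), its $L^2$ distance from $\hat\theta_{t+K}$ is at most $\gamma^tu_K$. Therefore

$$u_t^2-u_{t+K}^2\le2u_t(u_t-u_{t+K})\le2u_t\gamma^tu_K\le C\eta K\rho Gh(1+h).$$

Sum the first inequality of (11) over $t\le i<t+K$. Using $\gamma-1\le3\eta G$ and $\eta GK\le h$, we get

$$\frac1K\sum_{i=t}^{t+K-1}\hat J_i\le\frac{u_t^2-u_{t+K}^2}{\eta K}+C\rho G(h^2+h+\eta GK)\le C\rho Gh(1+h).\tag{13}$$

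*The last iterate.* On $\mathcal B$, (2) gives $\|\nabla F\|\le G\sqrt\Lambda$ and $\|\nabla f\|\le G\sqrt{K\Lambda}$. Apply (6) with $\gamma=1$ to the displacement from $\hat\theta_t$. This yields $\|\hat\theta_i-\hat\theta_t\|_{L^2}\le2\eta GK\sqrt\Lambda$ for $t\le i\le t+K$. By (5),

$$|\hat J_t-\hat J_i|\le C\eta GK\Lambda^{3/2}\sqrt\rho\,h .$$

Combining this with (13) proves (10). □

The rank enters through (8) when the initialization is random.

**Assumption 1.** *The entries of $A_0$ are independent, centered, sub-Gaussian and of unit variance. The same holds for $B_0$, or else $B_0=0$.*

**Assumption 2.** *The data law and the reference matrix $W_{\rm ref}:=W_0+B_0A_0$ do not depend on the draw of $(A_0,B_0)$.*

Assumption 1 includes the initialization of [IKL]. Assumption 2 says that training starts at the pretrained policy.

**Theorem 1** (KL Divergence Bound, Linear in the Rank)**.** *Let Assumption 1 hold, let $G\le\sqrt N$, and fix $\delta\in(0,1)$. Put $\rho=r$ if Assumption 2 holds, and $\rho=N$ otherwise. There are $c_\delta,C_\delta>0$, depending only on $\delta$ and the sub-Gaussian norms, with the following property. If*

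$$t\ge K,\qquad\eta K\le c_\delta\min\big\{\sqrt\rho\,N^{-3/2},\ \rho^{-1}e^{-2G\tau}\big\},\tag{14}$$

*then, with probability at least $1-\delta$,*

$$\max\Big\{J_t,\ D_{\rm KL}\big(\pi_{\theta_t}(\cdot\mid x_e)\,\|\,\pi_{\theta_0}(\cdot\mid x_e)\big)\Big\}\le C_\delta\,\Phi_\rho .$$

*Proof.* An $m\times n$ matrix with independent centered sub-Gaussian entries has operator norm $O(\sqrt m+\sqrt n+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). So $\|\theta_0\|_{\rm op}^2\le C_\delta N$ except with probability $\delta/4$. By (2), condition (8) then holds with $C_\delta N$ in place of $\rho$.

Under Assumption 2, the matrix $gx^\top$ at initialization does not depend on $\theta_0$. For fixed $M$ we have $\mathbb E_{\theta_0}\|\mathcal T_M\theta_0\|^2\le2r\|M\|_F^2$. By (2) and Markov's inequality, (8) holds with $C_\delta r$ except with probability $\delta/4$.

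Apply Proposition 3 with $C_\delta\rho$ and $\delta/4$. Then $\Lambda\le C_\delta(N+\rho h^2)$. Since $1\le\rho\le N$, condition (14) implies

$$\eta^2G^2K(t+K)\le2\eta K\sqrt N\,e^{G\tau}\le\eta K(N+\rho e^{2G\tau})\le2c_\delta .$$

Both step-size hypotheses therefore hold when $c_\delta$ is small. Condition (14) also gives $\eta K\Lambda^{3/2}\rho^{-1/2}\le C_\delta(1+h)$.

If $N\tau\ge1$, the right side of (10) is at most $C_\delta\rho Gh(1+h)\le C_\delta\Phi_\rho$. If $N\tau<1$, then $h\le2G\tau\le2$, and the right side of (9) is at most $C_\delta N\rho G^2\tau^2\le C_\delta\Phi_\rho$. Markov's inequality over the training samples and $x_e$ completes the proof. □

**Sub-Gaussian inputs.** Suppose that, as in [IKL], the inputs have independent, centered, unit-variance sub-Gaussian entries. For some $K=O(k+\log(2t/\delta))$, all $t+1$ inputs satisfy $\|x\|^2\le K$ with probability $1-\delta$ (Vershynin, 2018, Theorem 3.1.1). Replacing longer inputs by zero preserves $\mathbb Exx^\top\preceq I$. The bound at $x_e$ therefore holds with probability $1-2\delta$.

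**Arbitrary step sizes.** The outer exponential of [IKL] is unnecessary even without (14). By (2), each step multiplies $\|\theta_0\|_{\rm op}+\|\theta_i-\theta_0\|$ by at most $1+\eta G\sqrt K$. With $D=\|\theta_t-\theta_0\|$, this gives the deterministic bound

$$\sqrt{J_t}\le\|B_tA_t-B_0A_0\|_F\le\|\theta_0\|_{\rm op}D+\tfrac12D^2\le\tfrac12\|\theta_0\|_{\rm op}^2\big((1+\eta G\sqrt K)^{2t}-1\big).$$

## 5 Tightness and Extension to GRPO

### 5.1 Optimality of the KL Bound

**Theorem 2** (Matching Lower Bound)**.** *There are universal constants $c_*,c>0$ with the following property. Consider the sigmoid model with $G=\sqrt d$ and $k\ge3$. Let $A_0$ be standard Gaussian. Either let $B_0$ be an independent standard Gaussian matrix, or let $B_0=0$ and $d\le k$. Suppose that*

$$t\ge k/c_*,\qquad\eta k\,(N+re^{2G\tau})\le c_* .\tag{15}$$

*Then there are a reference matrix and a data law satisfying Assumption 2 for which, with probability at least $c$,*

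$$\mathbb E_{x_e}D_{\rm KL}\big(\pi_{\theta_t}(\cdot\mid x_e)\,\|\,\pi_{\theta_0}(\cdot\mid x_e)\big)\ge c\,\Phi_r .$$

*The inputs have independent, centered, unit-variance entries bounded by 2, and $\|x\|^2\le k+3$.*

In the construction, most inputs supply a constant gradient. The remaining inputs have a smaller margin, and training flips their predictions. We make them as frequent as possible without slowing the adapter.

*Proof.* Put

$$D=\sqrt r\,h,\qquad\Lambda=N+D^2,\qquad S=D\sqrt{\Lambda/d},\qquad s=c_0S,\qquad\lambda_i=e^{-\eta G(t-i)},$$

$$q=\begin{cases}\vartheta\min\big\{1,\ \sqrt{r/\Lambda}\,/\min(1,S)\big\},&G\tau\le1,\\ \vartheta D/\sqrt\Lambda,&G\tau>1.\end{cases}$$

We choose $c_0$ first, then $\vartheta\le\min(c_0,1/10)$, and then $c_*\le1$. Constants $C$ do not depend on $\vartheta$ or $c_*$. Note that $q\le\vartheta$ and $S\ge h\ge G\tau$. By (15), both $\eta k\Lambda$ and $\eta kGe^{G\tau}$ are at most $c_*$.

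*Step 1: the task.* Here $x^{(l)}$ denotes a coordinate of $x$. All coordinates except the second are Rademacher. The second is symmetric, with modulus $\nu$ with probability $2q$ and modulus $\nu/2$ otherwise. The value $\nu\in[1,2]$ is chosen to give unit variance. Set

$$y=\mathbb 1\{x^{(1)}=1\}\,\mathbf 1,\qquad W_{\rm ref}=-\mathbf 1\big((R+s)\mathbf e_1+(R/\nu)\mathbf e_2\big)^\top .$$

The loss and the divergence are invariant under $(x,y)\mapsto(-x,\mathbf 1-y)$. We may therefore take $x^{(1)}=1$ and $y=\mathbf 1$. On the event $Q=\{x^{(2)}=-\nu\}$, which has probability $q$, every reference logit equals $-s$. Off $Q$, every reference logit is at most $-R/2$.

Write $\Delta=BA-B_0A_0$ and $\varphi(\xi)=\sigma(\xi-s)-\sigma(-s)$, where $\sigma$ is the sigmoid. As $R\to\infty$, the first $t$ iterates converge pathwise to those driven by

$$-g=\big(1-\mathbb 1_Q\,\sigma(-s)\big)\mathbf 1-\mathbb 1_Q\,\varphi(\Delta x).\tag{16}$$

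The contribution of $Q$ to the divergence is a continuous function of $\Delta$ that does not involve $R$. It suffices to bound this contribution under (16). A large finite $R$ then works after halving $c$.

Let $\tilde x$ have the law of $x$ given $Q$, so that $\mathbb E\tilde x\tilde x^\top\preceq5I$. Let $[\,\cdot\,]_p$ denote the $L^p$ norm over $\tilde x$ and a uniform index $j\le d$. Put $\omega(\Delta)=[\varphi(\mathbf e_j^\top\Delta\tilde x)]_2$. By (16) and (2),

$$\mathbb E[-gx^\top]=\mathbf 1m^\top-P(\Delta),\qquad\|P(\Delta)\|_F\le\sqrt5\,qG\,\omega(\Delta),\tag{17}$$

where $m=\mathbf e_1-q\sigma(-s)(\mathbf e_1-\nu\mathbf e_2)$. Write $\mathbf 1m^\top=\bar G\,\mathbf u\mathbf v^\top$ with $\mathbf u=\mathbf 1/\sqrt d$ and $\|\mathbf v\|=1$. Direct calculation gives

$$G(1-qe^{-s})\le\bar G\le G,\qquad\kappa:=\mathbf v^\top\tilde x\in[\tfrac12,2],\qquad k-2\le\|\tilde x-\kappa\mathbf v\|^2\le k+3 .$$

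*Step 2: the constant-gradient dynamics.* Let $\bar\theta_0=\theta_0$ and $\bar\theta_{i+1}=\bar\theta_i+\eta\mathcal T_{\mathbf 1m^\top}\bar\theta_i$. With $a=A_0\mathbf v$ and $b=B_0^\top\mathbf u$, the solution is

$$\bar A_i=A_0+(\beta_ia+\alpha_ib)\mathbf v^\top,\qquad\bar B_i=B_0+\mathbf u(\alpha_ia+\beta_ib)^\top,$$

where $1+\beta_i\pm\alpha_i=(1\pm\eta\bar G)^i$. We have $0\le\beta_i\le\alpha_i\le1+\beta_i$ and $\alpha_i+\beta_i\le h_i\le\lambda_ih$.

We claim that $\alpha_t+\beta_t\ge h/23$, whatever the value of $c_0$. Bernoulli's inequality gives $\alpha_t+\beta_t\ge G\tau/2$, which suffices if $G\tau\le1$. If $G\tau>1$, then $G\tau qe^{-s}\le q/c_0\le1$ and $\eta G^2\tau\le1$. Hence $(1+\eta\bar G)^t\ge\max\{3/2,e^{G\tau-2}\}$, and the claim follows.

Fix $(j,\tilde x)$ and put $a'=A_0(\tilde x-\kappa\mathbf v)$ and $b'=B_0^\top(\mathbf e_j-\mathbf u/\sqrt d)$. The vectors $a,a',b,b'$ are independent centered Gaussians, with $b=b'=0$ if $B_0=0$. The logit shift $X_i=\mathbf e_j^\top(\bar B_i\bar A_i-B_0A_0)\tilde x$ equals

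$$\begin{aligned}X_i={}&\frac\kappa{\sqrt d}\Big(\alpha_i(1+\beta_i)(\|a\|^2+\|b\|^2)+(\alpha_i^2+2\beta_i+\beta_i^2)\,a^\top b\Big)\\&+\frac1{\sqrt d}(\alpha_ia+\beta_ib)^\top a'+\kappa(\beta_ia+\alpha_ib)^\top b' .\end{aligned}$$

Over the initialization, these three terms are orthogonal. The first has mean at least $crh(1+h)/\sqrt d$, and the other two are centered. Thus $\mathbb EX_t\ge0$ and

$$\mathbb EX_t^2\ge c\,\frac{rh^2}d\Big(r(1+h)^2+k+(d-1)\mathbb 1\{B_0\ne0\}\Big)\ge cS^2 .$$

Also $|X_i|\le C\lambda_iZ$ for all $i\le t$, where

$$Z=\frac{h+h^2}{\sqrt d}(\|a\|^2+\|b\|^2)+\frac h{\sqrt d}\big(|a^\top a'|+|b^\top a'|\big)+h\big(|a^\top b'|+|b^\top b'|\big).$$

Gaussian moment formulas give $\mathbb EZ^4\le CS^4$. By Hölder's inequality,

$$\mathbb E(X_t)_+\ge\tfrac12\mathbb E|X_t|\ge\tfrac12(\mathbb EX_t^2)^{3/2}(\mathbb EX_t^4)^{-1/2}\ge cS.$$

None of these constants depends on $c_0$. By the Paley–Zygmund inequality, we can now fix universal $c_0,c_1>0$ such that $\Pr(X_t\ge3s)\ge4c_1$ for every $(j,\tilde x)$.

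Averaging over $(j,\tilde x)$ shows that, with probability at least $2c_1$ over $\theta_0$,

$$X_t\ge3s\quad\text{for a fraction at least }2c_1\text{ of the pairs }(j,\tilde x).\tag{18}$$

By Markov's inequality and the operator-norm bound, with probability at least $c_1$ we have both (18) and

$$[Z]_4\le CS,\qquad\|a\|^2+\|b\|^2\le Cr,\qquad\|A_0\|_F^2\le Crk,\qquad\|\theta_0\|_{\rm op}^2\le CN .$$

Fix such an initialization.

*Step 3: SGD follows these dynamics.* Let $\varepsilon_i=\|\theta_i-\bar\theta_i\|$, and let $T$ be the first time that $\varepsilon_i>D$. Consider $i\le t$ with $i<T$. Then $\|\theta_i-\theta_0\|\le C\sqrt r\,h_i+\varepsilon_i$, and $\|\theta\|_{\rm op}^2\le C\Lambda$ on the segment from $\theta_i$ to $\bar\theta_i$. Hence $Y_i:=\mathbf e_j^\top\Delta_i\tilde x-X_i$ satisfies

$$[Y_i]_2\le CS\varepsilon_i/D.\tag{19}$$

Write $\omega_i=\omega(\Delta_i)$, and let $\mathbb E_i$ be expectation given the past. The two terms of (16) give

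$$\mathbb E_i\|\nabla f(\theta_i)\|^2\le CG^2\big(k\|B_i^\top\mathbf u\|^2+\|A_i\|_F^2+k\Lambda q\omega_i^2\big).$$

Splitting the update into its mean (17) and centered noise, we obtain

$$\mathbb E_i\varepsilon_{i+1}^2\le\big((1+\eta G)\varepsilon_i+C\eta Gq\sqrt\Lambda\,\omega_i\big)^2+C\eta^2G^2k\big(re^{2\eta Gi}+\varepsilon_i^2+\Lambda q\omega_i^2\big).\tag{20}$$

We now show that

$$\mathbb E\varepsilon_{t\wedge T}^2\le C(\vartheta^2+c_*)D^2.\tag{21}$$

Suppose first that $G\tau\le1$. Since $|\varphi(\xi)|\le\min(1,|\xi|)$, we have $\omega_i\le C\min(1,S)$, and so $q\sqrt\Lambda\,\omega_i\le C\vartheta\sqrt r$. The stopped process therefore satisfies the recursion of Proposition 2 with

$$\gamma=1+\eta G,\qquad p=C\vartheta\eta G\sqrt r,\qquad w^2=C\big(\eta^2G^2kr+c_*\eta G\sqrt r\,D\big).$$

Because $\sqrt r\,G\tau\le D$ and $k/t\le c_*$, inequality (6) gives (21).

Suppose next that $G\tau>1$. Then $D\ge1$ and $S\ge e^{G\tau}/2$. We have

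$$|\varphi(X+Y)|\le e^{-s/2}+\mathbb 1\{|X+Y|>s/2\}\le e^{-s/2}+16X^2/s^2+4|Y|/s .$$

Here $e^{-s/2}\le C/s^2\le C\lambda_i^2$, so (19) gives $\omega_i\le C(\lambda_i^2+\varepsilon_i/D)$. Moreover $q\sqrt\Lambda=\vartheta D$ and $Gq\le D^2$. Substitute these bounds in (20) and apply Young's inequality with weight $\eta G/4$. For small $\vartheta$ and $c_*$, this yields

$$\mathbb E_i\varepsilon_{i+1}^2\le(1+3\eta G)\varepsilon_i^2+C(\vartheta^2+c_*)\eta GD^2\lambda_i^4+C\eta^2G^2kr\,e^{2\eta Gi}.$$

The same recursion holds for the stopped process. Unrolling it multiplies the forcing at step $i$ by at most $\lambda_i^{-3}$. Summing the two geometric series gives

$$\mathbb E\varepsilon_{t\wedge T}^2\le C(\vartheta^2+c_*)D^2+C\eta Gkr\,e^{3G\tau}.$$

The last term is at most $Cc_*D^2$, which proves (21).

*Step 4: the divergence.* Take $\vartheta$ and $c_*$ small enough. By (21), (19) and Markov's inequality, with probability at least $1/2$ we have $T>t$ and $[Y_t]_2^2\le c_1s^2$. Then $|Y_t|>s$ for at most a fraction $c_1$ of the pairs. By (18), at least a fraction $c_1$ of the logits on $Q$ have moved from $-s$ to $s$ or beyond.

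The divergence of $\mathrm{Ber}(\sigma(z))$ from $\mathrm{Ber}(\sigma(-s))$ increases for $z\ge-s$ and equals $s\tanh(s/2)$ at $z=s$. The contribution of $Q$ is therefore at least $c\,qdS\min(1,S)$.

If $G\tau>1$, this equals $c\vartheta rGh^2$. If $G\tau\le1$, then since $r\le\Lambda$ it equals

$$c\vartheta\min\{dS^2,\ dS\sqrt{r/\Lambda}\}\ge c\vartheta\,rG^2\min\{N\tau^2,\tau\}.$$

In both cases it is at least a universal multiple of $\Phi_r$. □

For any $\tau>0$, conditions (14) and (15) hold once $t$ is large and $\eta=\tau/t$. So, in the setting of Theorem 2 and for each fixed small $\delta$, the worst-case $(1-\delta)$-quantile of the input-averaged divergence has order $\Phi_r$. It passes through three regimes:

| Training time | Worst-case KL divergence |
|---|---|
| $\tau\le1/N$ | $rNG^2\tau^2$ |
| $1/N\le\tau\le1/G$ | $rG^2\tau$ |
| $\tau\ge1/G$ | $rG\,e^{2G\tau}$ |

### 5.2 LoRA-Based GRPO without a KL Penalty

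Consider the softmax policy. GRPO (Shao et al., 2024) draws outputs $o_1,\dots,o_n$ for a prompt $x$ and computes advantages $\hat A_l$ from their rewards. We need only $\sum_l\hat A_l=0$ and $\sum_l\hat A_l^2\le n$. This covers standardized advantages and centered rewards in $[0,1]$.

With one update per group, the likelihood ratio equals one and clipping is inactive. The update is then $-\eta\mathcal T_{gx^\top}\theta$, where $g=-\frac1n\sum_l\hat A_lo_l$ and $\|g\|\le1$. We state the result at the initialization scale used in practice.

**Theorem 3** (KL Divergence under GRPO)**.** *Let $r\le k$ and $B_0=0$. Let $\sqrt kA_0$ satisfy Assumption 1 and be independent of $W_0$, the prompts and the reward function. There are constants $C_\delta,C'_\delta$ with the following property. Put*

$$H=C_\delta\sqrt n,\qquad\Psi=C_\delta'\,\frac rk\Big(1+\frac Kt\Big)(e^{H\tau}-1)^2 .$$

*If $\eta^2H^2K(t+K)\le1$ and $\Psi\le1$, then $\max_{i\le t}J_i\le\Psi$ with probability at least $1-\delta$.*

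*Proof.* Fix $x$ and unit vectors $v,v'$. The derivative of $\mathbb E[v^\top g\mid x]$ in the logit direction $v'$ is $\mathrm{Cov}(v^\top g,\sum_lv'^\top o_l)$, whose modulus is at most $\sqrt n$. By (2), the matrix $M(\theta)=\mathbb E[gx^\top]$ satisfies

$$\|M(\theta)\|_F\le1,\qquad\|M(\theta)-M(\theta_0)\|_F\le\sqrt n\,\|BA\|_F .$$

Argue as in Theorem 1. With probability $1-\delta/2$, for some constant $C''_\delta$ and $\rho=C''_\delta r/k$,

$$\Lambda:=(\|A_0\|_2+1)^2\le C''_\delta,\qquad\|M(\theta_0)A_0^\top\|_F^2\le\rho,\qquad\mathbb E_x\|A_0x\|^2\le K\rho .$$

If $D=\|\theta-\theta_0\|\le1$, the mean gradient has norm at most $\sqrt\rho+(1+\sqrt n\Lambda)D$. The second moment of the gradient is at most $2K\rho+2KD^2$.

Choose $C_\delta$ so that $H\ge1+\sqrt n\Lambda$, and stop when $D$ first exceeds $\sqrt{\Psi/\Lambda}\le1$. Proposition 2 applies to the stopped process with $H$ in place of $G$. The probability of stopping by time $t$ is at most

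$$225\,\Lambda\rho\,(1+K/t)(e^{H\tau}-1)^2/\Psi,$$

which is at most $\delta/2$ for large $C'_\delta$. Before stopping, (5) gives $J_i\le\Lambda D^2\le\Psi$. □

## 6 Conclusion

In the single-layer model, a LoRA adapter started at the pretrained policy has worst-case KL divergence of order $rG\min\{1,N\tau\}(e^{2G\tau}-1)$. A low rank reduces this divergence proportionally, however wide the input. It does not change the exponential rate, so over long runs it extends the guaranteed horizon only logarithmically.

The matching bounds concern small-step SGD and the worst case over tasks. The extremal task depends on $\tau$ and uses a very confident reference policy, so a given task may drift much less. We do not claim that $\Phi_N$, the step-size condition or the GRPO bound is optimal. Deep networks and adaptive optimizers are not covered.
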